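# Rounding a Well-Rounded Body: The Optimal Product of Queries and Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia, Laddha, Lee and Vempala make a well-rounded convex body in $\mathbb R^n$ nearly isotropic with $\widetilde O(n^3)$ membership queries and $\widetilde O(n^2)$ bits of memory. We prove that the product of these two costs can be lowered by a factor of $n$ and no more, up to logarithms. We consider algorithms that write, on a write-only tape and at most one per query, vectors whose outer products sum to the covariance within a factor of $2$. Any such algorithm with $S\ge n$ bits of working memory needs $\widetilde\Omega(n^4/S)$ queries, even for origin-symmetric well-rounded bodies and an exact oracle. The main ingredient is a direct-sum theorem for finding approximate kernel vectors of a random matrix with advice. The bound is attained at $S=\widetilde O(n)$: one random walk with $\widetilde O(n^3)$ steps, never rescaled, estimates the covariance to small relative error in every direction.

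## 1 Introduction

Since Dyer, Frieze and Kannan [DFK91], volume algorithms have relied on a change of coordinates in which random walks mix quickly. Kannan, Lovász and Simonovits [KLS97] used the isotropic position, where the covariance matrix $A$ of the uniform distribution is the identity. It can be estimated from $\widetilde O(n)$ samples. The difficulty is that samples are expensive until the coordinates have been found.

Call $K$ *well-rounded* if it contains the unit ball and $\mathbb E_K|x|^2=\widetilde O(n)$. One sample from such a body can be drawn with $\widetilde O(n^3)$ queries [CV18]. The core theorem of Jia, Laddha, Lee and Vempala [JLLV] computes the whole covariance at that same cost. Their algorithm alternates between drawing a few samples and stretching the directions of small variance. It stores a dense matrix and applies it at every step.

| Method | Queries | Working memory (bits) |
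|---|---|---|
| Independent samples [CV18] | $n^4$ | $n$ |
| Repeated rescaling [JLLV] | $n^3$ | $n^2$ |
| One trajectory (Theorem 1.2) | $n^3$ | $n$ |
| Lower bound (Theorem 1.1) | $n^4/S$ | $S\ge n$ |

*Table 1: Estimating the covariance of a well-rounded body. Logarithmic factors are omitted, and the output tape is not counted.*

Liu, Peng, Stepin and Tang [LPST26] recently extended the cubic query bound to general convex bodies and disproved the ellipsoid-doubling conjecture of [JLLV]. They also proved a lower bound of $\widetilde\Omega(n^3)$. That bound comes from locating the *centroid*, so it does not apply to the covariance alone or to symmetric bodies. For symmetric bodies, nearly quadratic lower bounds are known for volume [RV08] and for sampling [Vem26].

### 1.1 Main results

A *frame* for $K$ is a list of vectors $v_1,v_2,\dots$ with
$$\tfrac12A\preceq\sum_t v_tv_t^\top\preceq2A .$$
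The map $(\sum_t v_tv_t^\top)^{-1/2}$ then brings the covariance within a factor of $2$ of the identity. Sampling-based rounding algorithms, including that of [JLLV], finish by computing a frame, namely their centered and scaled samples. We allow arbitrary vectors.

**Theorem 1.1 (Lower bound).** *For every large $n$ there is a family of origin-symmetric convex bodies with $B(0,1)\subseteq K\subseteq B(0,64\sqrt n)$ and the following property. Suppose a randomized algorithm makes $T$ membership queries, keeps $S\ge n$ bits between queries, and writes at most one vector per query on a write-only tape. If it writes a frame with probability at least $2/3$ for each body in the family, then*
$$TS=\Omega(n^4/\log^{29}n).$$

**Theorem 1.2 (Nearly linear memory).** *Suppose $B(0,1)\subseteq K$ and $\mathbb E_K|x|^2\le R^2$ for a given $R\in[\sqrt n,n^{10}]$. There is an algorithm with $\widetilde O(n^2R^2)$ membership queries and $\widetilde O(n)$ bits of working memory that succeeds with probability at least $0.9$ in writing a frame of $\widetilde O(n)$ vectors and a point $\hat x$ with $|A^{-1/2}(\hat x-\mathbb E_Kx)|\le0.1$.*

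**Corollary 1.3 (Optimal product).** *Among algorithms that write a frame for well-rounded bodies with $S\ge n$ bits, the least possible value of $TS$ is $\widetilde\Theta(n^4)$. With nearly linear memory, the query complexity is $\widetilde\Theta(n^3)$.*

Theorem 1.2 shows that rescaling is not needed for the cubic bound of [JLLV]. Earlier analyses of an unrescaled trajectory pay for $\widetilde O(n)$ relaxation times. On well-rounded bodies this gives $\widetilde O(n^4)$ queries [KZ24], or $\widetilde O(n^{3.5})$ with an accelerated walk [LPST26, Lemma 4.3].

### 1.2 Approach

The hard body is a ball cut by $n/2$ random slabs. Its long directions form the kernel of a random sign matrix. Following Borodin and Cook [BC82], we cut a run into blocks and regard the memory at the start of a block as advice. We show that $n^2/\operatorname{polylog}n$ queries then yield only $\widetilde O(S/n)$ independent directions near the kernel.

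This resembles the orthogonal vector game of Marsden, Sharan, Sidford and Valiant [MSSV22]; see also [Bla24]. There a query returns a whole row, and a block costs $\Omega(n)$ queries. We need another factor of $n$, although one membership query constrains all rows at once. This feature also separates our setting from entry-query tradeoffs such as Abrahamson's [Abr91].

As in [RV08, Vem26], we let the oracle name the first violated slab. A run becomes a conversation among players who each hold one row. Without advice, the conditional second moment of a row changes only when its owner speaks. We can then insert random signs into the resulting matrix martingale and use Rudelson's symmetrization argument [Rud99].

Advice makes the rows dependent. However, the total information revealed about rows by anyone other than their owners is at most $S$. To ensure that little information causes little movement, each player sends extra bits until its conditional distribution is well concentrated. This step is in the spirit of the decompositions in [GPW17, Eld20].

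The algorithm rests on a different observation. Averaging the function $xx^\top$ over $k$ steps of a walk shrinks its operator norm, in isotropic coordinates, by about a factor of $k$. Slowly varying components therefore need proportionally fewer independent samples.

## 2 Preliminaries

Logarithms are natural, $n$ is sufficiently large, and $C,c$ denote absolute constants. For a matrix $X$ we use:

1. the operator norm $\|X\|$, Frobenius norm $\|X\|_F$ and trace norm $\|X\|_1$;
2. the Ky Fan norm $\|X\|_{(s)}$, the sum of the $s$ largest singular values.

Note that $\|X\|_{(s)}\le\min\{s\|X\|,\sqrt s\|X\|_F,\|X\|_1\}$. We put $\varphi(x)=\min\{x^2,|x|\}$ and apply scalar functions to symmetric matrices through their eigenvalues.

**Lemma 2.1 ([Tro11, Tro15]).** *For symmetric $d\times d$ matrices the following hold.*

*(a) If $B_i$ are fixed and $\epsilon_i$ are independent random signs, then $\mathbb E\|\sum\epsilon_iB_i\|\le(2\log(2d)\|\sum B_i^2\|)^{1/2}$.*

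*(b) Let $\Delta_j$ be martingale differences with $\|\Delta_j\|\le\lambda$, and let $V=\sum_j\mathbb E[\Delta_j^2\mid\text{past}]$. For $0<\theta\le1/\lambda$,*
$$\mathbb E\Big\|\sum_j\Delta_j\Big\|\le\frac{\log 2d}{\theta}+\theta\,\mathbb E\|V\| .$$

Part (b) is Jensen's inequality applied to Tropp's bound $\mathbb E\operatorname{Tr}\exp(\pm\theta\sum\Delta_j-\theta^2V)\le d$.

**Lemma 2.2 (Changing signs).** *For $n\times n$ matrix martingale differences $\Delta_j$, fixed signs $\epsilon_j$, $s\le n$ and $\lambda>0$,*
$$\mathbb P\Big(\Big\|\sum\Delta_j\Big\|_{(s)}\ge\lambda\Big)\le\frac{C\log n}{\lambda}\,\mathbb E\Big\|\sum\epsilon_j\Delta_j\Big\|_{(s)} .$$

*Proof.* In any Banach space this weak-type inequality holds with an absolute multiple of the $L^2$ UMD constant [HNVW16, Chapters 3 and 4]. For $p\ge2$, the Schatten class $S_p$ and its dual $S_{p'}$ have UMD constant $O(p)$ [Ran02]. Now
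$$\|X\|_{(s)}=\inf\{\|X_1\|_1+s\|X_2\|:X=X_1+X_2\}.$$
For $p=\log n$, this norm is within a constant factor of a quotient norm of a weighted $\ell_2$-sum of $S_{p'}$ and $S_p$. Such sums and quotients preserve the UMD bound. ∎

For a distribution $\nu$ on $\{\pm1\}^n$, write $\mu$ for its mean, $\Sigma$ for its covariance, and $H=\Sigma+\mu\mu^\top$. Primes refer to a second distribution $\nu'$.

**Definition 2.3.** The distribution $\nu$ is *$\gamma$-regular* if, for all vectors $u$ and all symmetric $W$ with $\|W\|\le1/\gamma$,
$$\log\mathbb E_\nu e^{u\cdot(g-\mu)}\le\gamma|u|^2,\qquad \log\mathbb E_\nu e^{(g-\mu)^\top W(g-\mu)-\operatorname{Tr}W\Sigma}\le\gamma\|W\|_F^2 .$$

The uniform distribution $\nu_0$ is $O(1)$-regular, by the Hoeffding and Hanson–Wright inequalities [RV13].

**Lemma 2.4.** *Let $\nu$ be $\gamma$-regular, $\delta=\mu'-\mu$ and $\Gamma=\Sigma'-\Sigma+\delta\delta^\top$. Then both $|\delta|^2$ and $\operatorname{Tr}\varphi(\Gamma)$ are at most $4\gamma\,\mathrm{KL}(\nu'\|\nu)$.*

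*Proof.* Use $\mathbb E_{\nu'}f\le\mathrm{KL}(\nu'\|\nu)+\log\mathbb E_\nu e^f$. For the first bound take $u=\delta/(2\gamma)$. For the second, let $2\gamma W$ be $\Gamma$ with its eigenvalues clipped to $[-1,1]$. Then $\operatorname{Tr}W\Gamma=\operatorname{Tr}\varphi(\Gamma)/(2\gamma)$ and $\gamma\|W\|_F^2\le\operatorname{Tr}\varphi(\Gamma)/(4\gamma)$. ∎

**Theorem 2.5 (Gaussian cooling [CV18]).** *If $B(0,1)\subseteq K$ and $\mathbb E_K|x|^2\le R^2$, a point within total variation distance $0.01$ of uniform can be generated with $\widetilde O(n^3+n^2R^2)$ membership queries.*

This sampler runs one ball walk through a sequence of Gaussian weights. It stores $O(1)$ points and scalars, with polylogarithmic precision when $R\le n^{10}$.

**Computational Model.** An algorithm has a state in $\{0,1\}^S$ and runs for $T$ steps. In each step it queries a point, learns whether the point is in $K$, writes a vector (possibly zero), and updates its state. It has free access to the step number and to a read-only random string. It cannot read its output. The lower bound places no limit on precision or on computation within a step.

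## 3 Lower Bound and Analysis

### 3.1 The hard bodies

Let $m=\lfloor n/2\rfloor$ and $\rho=64$. Let $G$ have independent uniform rows $g_1,\dots,g_m\in\{\pm1\}^n$, and put
$$K_G=\{x:\ |x|\le\rho\sqrt n,\ \ |g_i\cdot x|\le\sqrt n\ \text{ for all }i\}.$$
This body is symmetric and contains the unit ball.

**Lemma 3.1.** *For every $G$, the covariance of $K_G$ satisfies $A\preceq2\rho^2I$, $\operatorname{Tr}A\ge\rho^2n/2$ and $g_i^\top Ag_i\le n$.*

*Proof.* The last bound is immediate. Write a uniform point as $y+z$, with $z\in\ker G$ and $y\perp\ker G$, and let $k=\dim\ker G\ge n/2$. Given $y$, the point $z$ is uniform in a centered ball of squared radius $\rho^2n-|y|^2$. So $\operatorname{Tr}A\ge\frac{k}{k+2}\rho^2n$, the two components are uncorrelated, and $\operatorname{Cov}z\preceq2\rho^2I$.

On its convex support, $y$ has density proportional to $(\rho^2n-|y|^2)^{k/2}$. The negative logarithm of this density has Hessian at least $I/(2\rho^2)$. The Brascamp–Lieb inequality gives $\operatorname{Cov}y\preceq2\rho^2I$. ∎

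### 3.2 One block: kernel vectors with advice

Set
$$b=\frac n{\log^5n},\qquad T_0=\Big\lfloor\frac{mb}{10\log n}\Big\rfloor .$$
Consider the following deterministic protocol, in which player $i$ holds $g_i$. First an *advice* string is announced. It is an arbitrary function of $G$, and it specifies a set $L\subseteq[m]$. Then come $T_0$ rounds. In each round, players $1,\dots,m$ take turns announcing one bit, which depends on their own row and on everything announced so far.

**Theorem 3.2.** *There is $\gamma=O(\log^{20}n)$ with the following property. Let the advice have entropy at most $S'$, where $S'\ge n$, and let $s$ be an integer with $\gamma S'\log^3n/n\le s\le n$. Suppose that whenever $L\ne\emptyset$:*

1. *the announcements determine a matrix $W$ with $0\preceq W\preceq I$ and $s\le\operatorname{Tr}W\le2s$;*
2. *every $i\in L$ satisfies $g_i^\top Wg_i\le s/8$;*
3. *every player in $L$ announces the bit $1$ at most $4T_0/m$ times.*

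*Then $\mathbb P(|L|\ge m/2)=O(1/\sqrt{\log n})$.*

We first enlarge the protocol. Define the potential
$$\Phi(\nu)=|\mu|^2-\log\det\frac{I+\Sigma}2 .$$
It is nonnegative because $\operatorname{Tr}\Sigma\le n$. We also have $\det(I+H)\le(1+|\mu|^2)\det(I+\Sigma)$ and $\operatorname{Tr}(H-I)=0$. Moreover $x/2-\log(1+x/2)\le\varphi(x)$ for $x\ge-1$. Lemma 2.4 for $\nu_0$ therefore gives an absolute constant $C_0$ with
$$\Phi(\nu)\le2|\mu|^2+\operatorname{Tr}\varphi(H-I)\le C_0\,\mathrm{KL}(\nu\|\nu_0).\tag{3.1}$$

Put $\delta=\mu'-\mu$ and $X=(I+\Sigma)^{-1/2}(\Sigma'-\Sigma)(I+\Sigma)^{-1/2}$. Both $\delta$ and $\Sigma'-\Sigma+\delta\delta^\top$ are linear in $\nu'-\nu$. So $\Phi(\nu')-\Phi(\nu)$ is a linear function of $\nu'-\nu$ plus
$$D(\nu',\nu)=|\delta|^2+\delta^\top(I+\Sigma)^{-1}\delta+\operatorname{Tr}\big(X-\log(I+X)\big)\ \ge\ |\delta|^2+\tfrac14\operatorname{Tr}\varphi(X).\tag{3.2}$$
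In particular, $\Phi$ is convex.

Let $j_0=\lceil\log_2n\rceil$ and $\kappa=C_0(4j_0+2)$, and let $\mathrm h$ be the binary entropy function. Say that a set $E$ *splits* $\nu$ if $p=\nu(E)$ lies in $[e^{-b},1/2]$ and
$$p\,D(\nu(\cdot\mid E),\nu)>\kappa\,\mathrm h(p).$$

**Lemma 3.3.** *If no set splits $\nu$, then $\nu$ is $\gamma$-regular for some $\gamma=O(\log^{20}n)$ depending only on $n$.*

The proof is in Appendix A. We take $\gamma$ large enough that $\nu_0$ is also $\gamma$-regular.

Each turn is now extended as follows. Let $\nu$ be the law of $g_i$ given all announcements so far. After its original bit, and for as long as some set splits $\nu$, player $i$ takes the first such set $E$ in a fixed order and announces whether $g_i\in E$. Each of these *extra bits* shrinks the support of $\nu$, so the turn ends. The original bits are computed as before.

For player $i$, the history alternates between its own turns and *foreign stretches*. The first foreign stretch includes the advice. At the start of each foreign stretch, the conditional law of $g_i$ is $\gamma$-regular.

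Let $\Pi$ be the full history. Let $\nu_i$ be the law of $g_i$ given $\Pi$, with mean $\mu_i$ and second moment $H_i$. The *surprisal* of an announcement is minus the logarithm of its probability given the earlier announcements. Bayes' rule gives
$$\log\frac{\nu_i(g_i)}{\nu_0(g_i)}=U_i+V_i+\Lambda_i .\tag{3.3}$$
Here $U_i$ and $V_i$ are the total surprisals of player $i$'s extra and original bits. The term $\Lambda_i$ is the sum of $\log(\nu_{\rm after}(g_i)/\nu_{\rm before}(g_i))$ over the foreign stretches. Put
$$c_i=\mathbb E\Lambda_i=\sum_{\text{foreign stretches}}\mathbb E\,\mathrm{KL}(\nu_{\rm after}\|\nu_{\rm before}).$$

**Lemma 3.4.** $\sum_ic_i\le S'$.

*Proof.* By (3.3), the mutual information between $g_i$ and $\Pi$ is $\mathbb E(U_i+V_i)+c_i$. The rows are independent, so these quantities sum to at most the entropy of $\Pi$. By the chain rule, that entropy is at most $S'+\sum_i\mathbb E(U_i+V_i)$. ∎

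Next we show that the extra bits reveal little about the rows in $L$.

**Lemma 3.5.** *For some deterministic $\beta=O(n/\log^4n)$, we have $\mathbb E\sum_{i\in L}\operatorname{Tr}(H_i-\beta I)_+\le CS'$.*

*Proof.* Fix $i$, and let $I_i=\mathrm{KL}(\nu_i\|\nu_0)$.

*Original and foreign messages.* Assign probability $1/m$ to the bit $1$, and let $V_i'$ be the resulting code length of player $i$'s original bits. When $i\in L$, condition 3 gives
$$V_i'\le(4T_0/m)\log m+2T_0/m\le b .$$
Products of likelihood ratios are supermartingales, so $\mathbb Ee^{V_i-V_i'}\le1$. The same argument, conditional on $g_i$, gives $\mathbb Ee^{-\Lambda_i}\le1$. Hence
$$Q=(V_i-V_i')_++\mathbb E[(\Lambda_i)_+\mid\Pi]$$
satisfies $\mathbb EQ\le c_i+2$. Let $U=U_i\mathbf 1_{i\in L}$. Averaging (3.3) given $\Pi$ shows that
$$I_i\le b+U+Q\qquad\text{when }i\in L.\tag{3.4}$$

*Extra bits.* By convexity, $\Phi$ evaluated at the conditional law of $g_i$ is a nonnegative submartingale. At an extra bit of player $i$, its expected increase is at least $\kappa$ times the expected surprisal. Let $U(\tau)$ be the part of $U$ accumulated by a stopping time $\tau$, and let $\mathcal F_\tau$ be the history up to then. It follows that
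$$\mathbb E[U-U(\tau)\mid\mathcal F_\tau]\le\kappa^{-1}\mathbb E[\Phi(\nu_i)\mid\mathcal F_\tau]\le\eta\,\mathbb E[I_i\mid\mathcal F_\tau],\qquad\eta=\frac1{4j_0+2}.$$

Put $f_j=\mathbb E(U-(2j+1)b)_+$. Since $I_i\le n$, we have $f_0\le n$. For $j\ge1$, let $\tau$ be the first time the accumulated value exceeds $2jb$. An extra bit has surprisal at most $b$, so $U(\tau)\le(2j+1)b$. By (3.4),
$$f_j\le\eta\,\mathbb E\big[(b+U+Q)\mathbf 1_{U>2jb}\big]\le\eta(2j+1)f_{j-1}+\eta\,\mathbb EQ .$$
The second step uses $b+U\le(2j+1)(U-(2j-1)b)$ for $U>2jb$. The coefficient of $f_{j-1}$ is at most $1/2$ for $j\le j_0$, so $f_{j_0}\le1+\mathbb EQ$. With $b'=(2j_0+2)b$, we obtain
$$\mathbb E\big[(I_i-b')_+\mathbf 1_{i\in L}\big]\le2c_i+5 .$$

*Eigenvalues.* Take $\beta=2+2C_0b'$ and use (3.1). If $I_i\le2b'$, then $H_i\preceq\beta I$. Otherwise,
$$\operatorname{Tr}(H_i-\beta I)_+\le C_0I_i\le2C_0(I_i-b').$$
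Sum over $i$ and apply Lemma 3.4. ∎

We now separate the effect of each player's own turns from the rest.

**Lemma 3.6.** *We can write $H_i-I=N_i+R_i$, where $N_i$ is a sum of martingale differences, one for each turn of player $i$. The remainders satisfy*
$$\mathbb E\,\Xi\le C\big(\sqrt{sn\gamma S'}+\gamma S'\big),\qquad\text{where }\ \Xi=\max_{a\in[-1,1]^m}\Big\|\sum_ia_iR_i\Big\|_{(s)} .$$

*Proof.* Fix $i$. Let $\delta_k$ and $\Gamma_k$ be the quantities of Lemma 2.4 for the $k$th foreign stretch. Both have conditional mean zero. Thus $d_i=\sum_k\delta_k$ satisfies $\mathbb E|d_i|^2\le4\gamma c_i$.

Split each $\Gamma_k$ into the part with eigenvalues in $[-1,1]$ and the remaining part. Subtract from each part its conditional mean; the two means cancel. Let $Y_i$ be the sum of the centered first parts. The total change of covariance over foreign stretches then has the form
$$\sum_k(\Gamma_k-\delta_k\delta_k^\top)=Y_i+Z_i,\qquad\mathbb E\|Y_i\|_F^2\le4\gamma c_i,\qquad\mathbb E\|Z_i\|_1\le12\gamma c_i .$$
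The first bound uses orthogonality of martingale differences, and the second uses the triangle inequality.

Let $d$ be the sum of the $\delta_k$ over the foreign stretches completed so far. Follow the matrix
$$\mathbb E[(g_i-d)(g_i-d)^\top\mid\text{history}]=\Sigma+(\mu-d)(\mu-d)^\top ,$$
which starts at $I$. During a turn of player $i$, the vector $d$ is fixed, so the change is a martingale difference. Let $N_i$ be the sum of these changes. Across a foreign stretch, $\mu-d$ is unchanged, so only $\Sigma$ contributes. Comparing final values gives
$$R_i=d_i\mu_i^\top+\mu_id_i^\top-d_id_i^\top+Y_i+Z_i .$$

Let $M$ have rows $\mu_i$. By Jensen's inequality and the standard norm bound for random sign matrices,
$$\mathbb E\|M\|^2\le\mathbb E\Big\|\sum_iH_i\Big\|\le\mathbb E\|G\|^2\le Cn.\tag{3.5}$$
Since $\|\sum_i a_id_i\mu_i^\top\|_F\le\|M\|(\sum_i|d_i|^2)^{1/2}$, we have
$$\Xi\le2\sqrt s\,\|M\|\Big(\sum_i|d_i|^2\Big)^{1/2}+\sum_i\big(|d_i|^2+\sqrt s\,\|Y_i\|_F+\|Z_i\|_1\big).$$
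Cauchy–Schwarz and Lemma 3.4 finish the proof. ∎

*Proof of Theorem 3.2.* The choice of $s$ gives $\mathbb E\,\Xi\le Csn/\log^{3/2}n$. Both $W$ and $L$ are determined by $\Pi$, so $\operatorname{Tr}WH_i\le s/8$ for $i\in L$. Also $|\operatorname{Tr}WX|\le2\|X\|_{(s)}$ for every $X$. Hence $|L|\ge m/2$ implies
$$\Big\|\sum_{i\in L}(H_i-I)\Big\|_{(s)}\ge\frac12\cdot\frac m2\cdot\frac{7s}8\ge\frac{ms}5 .$$
In that case either $\Xi\ge ms/10$ or $\|\sum_{i\in L}N_i\|_{(s)}\ge ms/10$. By Markov's inequality, the first event has probability $O(\log^{-3/2}n)$.

For the second event, take independent random signs $\epsilon_i$ and put $B_i=H_i-(H_i-\beta I)_+$. Then $B_i^2\preceq\beta H_i$. Lemma 2.1(a) and (3.5) give
$$\mathbb E\Big\|\sum_{i\in L}\epsilon_iB_i\Big\|\le C\sqrt{\beta n\log n}.$$
Write $N_i=B_i+(H_i-\beta I)_+-I-R_i$ and use Lemma 3.5. This yields
$$\mathbb E\Big\|\sum_{i\in L}\epsilon_iN_i\Big\|_{(s)}\le Cs\sqrt{\beta n\log n}+CS'+s\sqrt m+\mathbb E\,\Xi\le\frac{Csn}{\log^{3/2}n}.$$

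The set $L$ is known before the first turn, and each turn belongs to one fixed player. For fixed signs, the sums $\sum_{i\in L}N_i$ and $\sum_{i\in L}\epsilon_iN_i$ are therefore martingales whose differences agree up to fixed signs. Apply Lemma 2.2 and average over the signs. The second event has probability $O(1/\sqrt{\log n})$. ∎

### 3.3 All blocks: the tradeoff

*Proof of Theorem 1.1.* Fix the random string so that the algorithm succeeds with probability at least $2/3$ over $G$. On a successful run, put $w_t=v_t/(2\rho)$. By Lemma 3.1,
$$\sum_tw_tw_t^\top\preceq I,\qquad\sum_t|w_t|^2\ge\frac n{16},\qquad\sum_t(g_i\cdot w_t)^2\le\frac n{2\rho^2}.$$

Let $s\ge1$ be an integer such that $J=\lfloor n/(32s)\rfloor\ge1$; then $J\ge n/(64s)$. Since $|w_t|\le1$, we can greedily cut off $J$ consecutive blocks of steps. Each block has a matrix $W=\sum w_tw_t^\top$ with trace in $[s,2s]$.

A given row has $g_i^\top Wg_i>s/8$ in at most $4n/(\rho^2s)\le J/16$ blocks. So at most $J/4$ blocks have more than $m/4$ such rows. Call a block *good* if it has at most $m/4$ such rows and at most $T_0$ steps. Suppose that
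$$T\le T_0\max\{1,J/4\}.$$
Then at least half of the blocks of a successful run are good. Hence there is a fixed $j$ such that, with probability at least $1/3$, the run succeeds and block $j$ is good.

On this event, let the advice give the endpoints of block $j$ and the state at its start. The players simulate one query $x$ per round. Player $i$ announces $1$ exactly when $|g_i\cdot x|>\sqrt n$ and nobody has yet announced $1$ in that round. Unused rounds are filled with zeros. These bits determine the oracle's answers, and hence $W$.

At most $m/4$ players announce $1$ more than $4T_0/m$ times. So the set $L$ of rows satisfying conditions 2 and 3 has size at least $m/2$. Append $L$ to the advice. On all other inputs, use a special advice symbol and $L=\emptyset$. The advice has entropy at most $3S$.

We apply this construction twice.

First suppose $T\le T_0$. The players can then simulate the run from its beginning, so the advice need not contain a state and has entropy at most $3n$. Taking $s=\lceil3\gamma\log^3n\rceil$ contradicts Theorem 3.2. Thus $T>T_0$ for every $S$.

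Now take $s=\lceil3\gamma S\log^3n/n\rceil$. If $J\ge1$, Theorem 3.2 likewise forces $T>T_0J/4$. If $J=0$, then $n<32s$. In both cases,
$$T\ge\frac{T_0\,n}{256\,s}=\Omega\Big(\frac{n^4}{S\log^{29}n}\Big).\qquad∎$$

## 4 Algorithm and Analysis

Let $\pi$ be uniform on a convex body. We use the proximal sampler [LST21], called In-and-Out in this setting [KVZ24]. From $x$, draw $y\sim N(x,hI)$. Then draw points from $N(y,hI)$ until one lies in the body, and move to it. This kernel $P$ is a Gibbs sampler with stationary distribution $\pi$.

> **Algorithm 1: One Trajectory**
>
> 1. Put $K'=K\cap B(0,R\log n)$, $D=2R\log n$, $h=(n\log n)^{-2}$ and $k_0=\lceil D^2/(nh)\rceil$. Let $N$ be the least power of two exceeding $n\log^8n$.
> 2. Draw one point of $K'$ by Gaussian cooling.
> 3. Run $P$ on $K'$, and let $X_t$ be the position after $tk_0$ steps.
> 4. Accumulate $\hat x=\frac1N\sum_{t=1}^NX_t$.
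> 5. Write $(X_t-\hat x)/\sqrt N$ for $t=N+1,\dots,2N$, and return $\hat x$.

### 4.1 Covariance along one trajectory

We use two facts, whose proofs are in Appendix B. The first is a form of the estimates in [CCSW22, AC23]. The second follows the method of [EL14].

**Lemma 4.1.** $\mathrm{KL}(P^k(x,\cdot)\,\|\,P^k(x',\cdot))\le|x-x'|^2/(2kh)$.

**Lemma 4.2.** *Let $z$ be uniform on an isotropic convex body. There are $\sigma^2=O(\log^2n)$ and a set $\mathcal G$ with $\mathbb P(z\notin\mathcal G)\le Ce^{-\log^2n}$ such that $|z|^2\le n\log^4n$ on $\mathcal G$, and*
$$\mathbb E\exp\big((u\cdot z)^2\mathbf 1_{\mathcal G}(z)/(4\sigma^2)\big)\le4\qquad\text{for all }|u|\le1 .$$

**Theorem 4.3.** *Let $\pi$ be uniform on a convex body with diameter at most $D$ and covariance $A$. Let $(X_t)$ be the stationary chain with kernel $Q=P^{k_0}$, where $k_0\ge D^2/(nh)$. Put $z=A^{-1/2}(x-\mathbb E_\pi x)$ and $\bar z=(z,1)$. For $N$ as in Algorithm 1,*
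$$\mathbb E\Big\|\frac1N\sum_{t=1}^N\bar z(X_t)\bar z(X_t)^\top-I\Big\|=O\big(1/\sqrt{\log n}\big).$$

*Proof.* Let $F=\bar z\bar z^\top\mathbf 1_{\mathcal G}(z)$ and $\bar F=\mathbb E_\pi F\preceq I$. Since $\mathbb E|\bar z|^4=O(n^2)$, this truncation changes the quantity to be bounded by $n^{-\omega(1)}$. Put $F_k=Q^kF\succeq0$.

*Size of $F_k$.* Lemma 4.1 and convexity give $\mathrm{KL}(Q^k(x,\cdot)\|\pi)\le n/(2k)$. Combine the entropy inequality from the proof of Lemma 2.4 with Lemma 4.2. For every $x$ and $k\ge1$,
$$\|F_k(x)\|\le2+8\sigma^2\big(\log4+n/(2k)\big).$$

By Lemma 4.1 and Pinsker's inequality, any two rows of $Q^n$ are within total variation distance $1/2$. Let $k_*$ be a power of two in $[10n\log n,20n\log n]$. Then $\sup_x\|F_{k_*}(x)-\bar F\|\le1/n$. Writing $\ell=\max\{k,1\}$, we also have
$$\|F_k\|\le\lambda_k:=2n\log^4n/\ell\qquad(0\le k\le k_*).$$

*Comparing consecutive scales.* For $k\in\{0,1,2,4,\dots,k_*\}$, define
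$$a_k=\mathbb E\Big\|\frac\ell N\sum_{j=1}^{N/\ell}F_k(X_{j\ell})-\bar F\Big\| .$$
Fix $k<k_*$. The matrices
$$\Delta_j=F_k(X_{j\ell})-F_{k+\ell}(X_{(j-1)\ell})$$
are martingale differences of norm at most $\lambda_k$. Their conditional second moments are at most $\lambda_kF_{k+\ell}(X_{(j-1)\ell})$.

The average of the matrices $F_{k+\ell}(X_{(j-1)\ell})$ has expected distance at most $a_{k+\ell}$ from $\bar F$. For $k=0$ this is stationarity. For $k\ge1$, first separate even and odd $j$. Lemma 2.1(b), with $\theta=\eta/\lambda_k$ and $\eta=\log^{-3/2}n$, now gives
$$a_k\le a_{k+\ell}+\eta(1+a_{k+\ell})+\frac{\ell\lambda_k\log(2n+2)}{\eta N}\le(1+\eta)a_{k+\ell}+C\eta .$$
There are $O(\log n)$ scales and $a_{k_*}\le1/n$. Hence $a_0=O(\eta\log n)$. ∎

### 4.2 Queries and memory

*Proof of Theorem 1.2.* By Markov's inequality, passing from $K$ to $K'$ removes a fraction at most $\log^{-2}n$ of the volume. One-dimensional marginals of an isotropic logconcave distribution have bounded fourth moments. So the mean and covariance change by $O(1/\log n)$ in the isotropic coordinates of $K$.

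At a cost of $0.01$ in probability, assume that the walk starts exactly uniformly in $K'$. Apply Theorem 4.3 to each half of the trajectory. With probability $1-o(1)$, both halves have empirical mean $o(1)$ and second moment $I+o(1)$ in isotropic coordinates. This proves the two output guarantees.

We count queries as in [KVZ24]. Let $p(y)$ be the probability that $N(y,hI)$ lies in $K'$. In stationarity, $y$ has density $p(y)/\operatorname{vol}K'$, and the expected number of trials given $y$ is $1/p(y)$. We have
$$\operatorname{vol}(K'+B(0,t))\le(1+t)^n\operatorname{vol}K',\qquad p(y)\le e^{-\operatorname{dist}(y,K')^2/(2h)} .$$
Thus points $y$ within distance $1/n$ of $K'$ contribute at most $e$ expected trials per step. The remaining points have probability at most
$$\sum_{j\ge1}e^{j+1}e^{-j^2\log^2n/2}=n^{-\omega(1)} .$$
There are $2Nk_0=\widetilde O(n^2R^2)$ steps. Stopping the walk after $200eNk_0$ queries adds at most $0.01+o(1)$ to the failure probability. The first point fits in the same budget by Theorem 2.5.

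The walk stores $O(1)$ vectors and counters. Each of its queries is Gaussian given the past, so it lies within distance $t$ of $\partial K'$ with probability at most $t\operatorname{poly}(n)$. Positions are sums of Gaussian increments, so rounding errors only add. With $O(\log n)$ bits per coordinate, all oracle answers therefore agree with those of the ideal walk with probability $1-o(1)$. Finally, $B(0,1)\subseteq K$ implies $A\succeq I/(n+1)^2$, so rounding has a negligible effect on the output. ∎

### 4.3 Further improvement

We have matched Theorem 1.1 only at $S=\widetilde\Theta(n)$. For larger memory, the theorem says that writing a frame with $n^{3-\delta}$ queries requires $\widetilde\Omega(n^{1+\delta})$ bits. We do not show that this much memory suffices.

The proof also uses the form of the output. It gives no memory bound for computing the volume, or for writing a rounding map in another encoding.

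## A Regularity of Distributions That Cannot Be Split

*Proof of Lemma 3.3.* Put $\gamma_0=4\kappa+6n/b=O(\log^5n)$. Take a set $E$ with $0<p=\nu(E)\le1/2$, and use the notation of (3.2) for $\nu'=\nu(\cdot\mid E)$. We claim that
$$|\delta|^2+\operatorname{Tr}\varphi(X)\le\gamma_0\log(e/p).\tag{A.1}$$
If $p\ge e^{-b}$, this follows from (3.2) and $\mathrm h(p)\le p\log(e/p)$, because $E$ does not split $\nu$. If $p<e^{-b}$, the left side is at most $4n+\operatorname{Tr}\Sigma+\operatorname{Tr}\Sigma'\le6n$.

Now suppose that a function $f$ with mean zero satisfies
$$|\mathbb E[f\mid E]|\le\alpha\sqrt{\log(e/p)}+\tau\log(e/p)\qquad\text{whenever }p\le1/2.\tag{A.2}$$
Passing to complements gives the same bound for every $p$, with $\alpha$ and $\tau$ doubled. Applying it to the two tails of $f$ yields
$$\mathbb P(|f|>2\alpha\sqrt x+2\tau x)\le2e^{1-x}\qquad(x>0).$$
Integrating this Bernstein-type tail bound and using $\mathbb Ef=0$ gives $\log\mathbb Ee^f\le C(\alpha^2+\tau^2)$ whenever $\tau\le c$.

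For $f=u\cdot(g-\mu)$, inequality (A.1) gives (A.2) with $\alpha=\sqrt{\gamma_0}|u|$ and $\tau=0$. This proves the first regularity condition. It also shows that $\|\Sigma\|\le C\gamma_0$.

For $f=(g-\mu)^\top W(g-\mu)-\operatorname{Tr}W\Sigma$, put $W'=(I+\Sigma)^{1/2}W(I+\Sigma)^{1/2}$. Splitting the eigenvalues of $X$ at absolute value $1$ gives
$$|\mathbb E[f\mid E]|=|\operatorname{Tr}W'X+\delta^\top W\delta|\le\|W'\|_F\sqrt{\operatorname{Tr}\varphi(X)}+\|W'\|\operatorname{Tr}\varphi(X)+\|W\||\delta|^2 .$$
So (A.2) holds with $\alpha=C\gamma_0^{3/2}\|W\|_F$ and $\tau=C\gamma_0^2\|W\|$. The second condition follows with $\gamma=C\gamma_0^4$. ∎

## B Proofs of the Two Sampling Lemmas

*Proof of Lemma 4.1.* Let $\pi_y$ be $N(y,hI)$ conditioned on the body, and let $m_y$ be its mean. This measure is $1/h$-strongly logconcave. Talagrand's transport inequality, used in both directions, gives
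$$W_2^2(\pi_y,\pi_{y'})\le h\big(\mathrm{KL}(\pi_y\|\pi_{y'})+\mathrm{KL}(\pi_{y'}\|\pi_y)\big)=(y-y')\cdot(m_y-m_{y'}).$$
Since $|m_y-m_{y'}|\le W_2(\pi_y,\pi_{y'})$, we get $W_2(\pi_y,\pi_{y'})\le|y-y'|$.

Run two walks $x_j$ and $x_j'$ from $x$ and $x'$. In step $j=0,\dots,k-1$, use the same forward Gaussian for both, and add the shift $(x_j-x_j')/(k-j)$ to the primed walk. Couple the backward moves optimally. By induction,
$$\mathbb E|x_j-x_j'|^2\le(1-j/k)^2|x-x'|^2 ,$$
so $x_k'=x_k$. Each shift has mean square at most $|x-x'|^2/k^2$. By the chain rule, the shifted walk has relative entropy at most $|x-x'|^2/(2kh)$ with respect to the unshifted walk from $x'$. Passing to the endpoint proves the lemma. ∎

*Proof of Lemma 4.2.* Stochastic localization represents $z$ in law as $\int_0^\infty A_t\,dB_t$, where $B_t$ is a Brownian motion and $0\preceq A_t\preceq I/t$. We use the following covariance estimate [KL25]: for $t\le1/(C\log^2n)$,
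$$\mathbb P\Big(\sup_{r\le t}\|A_r\|\ge2\Big)\le e^{-1/(Ct)} .$$

Take $t_0=1/(C\log^2n)$ and $\sigma^2=4t_0+1/t_0$. Then $\int_0^\infty A_t^2\,dt\preceq\sigma^2I$ on an event $\Omega$ of probability at least $1-e^{-\log^2n}$. The exponential supermartingale gives, for every vector $u$,
$$\mathbb E[e^{u\cdot z}\mathbf 1_\Omega]\le e^{\sigma^2|u|^2/2}.$$

Let $\mathcal G$ be the set on which $\mathbb P(\Omega\mid z)\ge1/2$ and $|z|^2\le n\log^4n$. Markov's inequality and the logconcave tail bound $\mathbb P(|z|\ge t\sqrt n)\le e^{1-t}$ give $\mathbb P(z\notin\mathcal G)\le Ce^{-\log^2n}$. Moreover,
$$\mathbb E[e^{u\cdot z}\mathbf 1_{\mathcal G}]\le2e^{\sigma^2|u|^2/2}.$$
For $|u|\le1$, apply this to $\xi u/(\sqrt2\sigma)$ and average over a standard Gaussian $\xi$. We obtain $\mathbb E[e^{(u\cdot z)^2/(4\sigma^2)}\mathbf 1_{\mathcal G}]\le2\sqrt2$. The complement of $\mathcal G$ contributes at most $1$ to the expectation in the lemma. ∎
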